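\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,natbib,amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Similarity function}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{\mathfrak{R}}
\newcommand{\Kt}{\widetilde{K}}

\title{Robust $(\epsilon,\gamma,\tau)$-Good Similarity Functions Can Be Made Lipschitz: A Dimension-Free Smoothing Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz continuity is the usual way to prove that a classifier built from a similarity function is robust. However, a classifier can be robust although its similarity is far from Lipschitz, and the standard repair, averaging over noise, loses a factor $\sqrt d$ in dimension $d$. In this paper, we remove this loss by adapting the noise to the similarity. Every similarity $K$ can be averaged over balls of radius $\rho$ so that it becomes $O(M_2\Rs(K)/\rho)$-Lipschitz, where $M_2$ is the Markov type constant of the norm and $\Rs(K)$ is the online learning complexity of $K$. For kernels bounded by $1$, the bound is $O(1/\rho)$ in $\ell_2$ and $O(\sqrt{\log d}/\rho)$ in $\ell_\infty$. The new similarity uses no data and is $(\epsilon,\gamma,\tau)$-good for every problem on which $K$ is robustly $(\epsilon,\gamma,\tau)$-good. The bound is optimal for every $\ell_p$ norm. It also marks a threshold: below it, every Lipschitz substitute for a similarity of constant VC dimension can have arbitrarily large fat-shattering dimension.
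\end{abstract}

\section{Introduction}

Most proofs that a classifier is robust go through a Lipschitz constant. For the classifiers of \citet{bbs}, which vote over similarities to landmarks, such a proof was given by \citet{nicolae}. They showed that a Lipschitz similarity makes the learning algorithm robust in the sense of \citet{xm}, and proposed to search for good similarities with a small Lipschitz constant. This raises the converse question: if a similarity supports robust classifiers, is there a Lipschitz similarity that supports them too? A vote can be stable while each of its terms oscillates, so regularizing the terms separately may destroy it. Averaging all the terms over the same noise preserves the vote, but Gaussian noise of length $\rho$ only gives a Lipschitz constant of order $\sqrt d/\rho$.

In this paper, we prove the converse with no dependence on the Euclidean dimension. Its place is taken by a quantity from online learning, the sequential Rademacher complexity of the similarity, which is at most $1$ for kernels. In particular, any bounded feature map can be replaced by a Lipschitz one that keeps the margin of all its robust linear classifiers at once. We then show that our bound is optimal, and that the online complexity cannot be replaced by the VC dimension, even if one allows constructions other than averaging.

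\section{Notations and Related Work}

Labeled examples $(x,y)$ are drawn from a distribution $P$ over $\X\times\{-1,1\}$, where $\X$ is a subset of a normed space. We take $\X$ countable, only to avoid questions of measurability. We write $B(x,\rho)=\{z\in\X:\|z-x\|\le\rho\}$ and $[c]_+=\max(0,c)$. The letter $C$ denotes universal constants.

A similarity function is a map $K:\X\times\U\to[-1,1]$. The landmark set $\U$ is $\X$ whenever we speak of goodness, and is arbitrary otherwise. We call $K(x,\cdot)$ a \emph{row} and $K(\cdot,u)$ a \emph{column}, and we say that $K$ is $l$-Lipschitz if all its columns are. The next definition is that of \citet{bbs} when $\rho=0$.

\begin{definition}\label{def:good}
$K$ is $(\epsilon,\gamma,\tau)$-good at radius $\rho$ for $P$ if there is a random indicator $R(x')$ of reasonable points such that $\Pr(R(x'))\ge\tau$ and
\[
\E_{(x,y)\sim P}\sup_{z\in B(x,\rho)}\big[1-y\,g(z)/\gamma\big]_+\le\epsilon,
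\quad\text{where } g(z)=\E\big[y'K(z,x')\mid R(x')\big].
\]
\end{definition}

Given landmarks $x'_1,\dots,x'_{d_u}$, let $\ell(\alpha,x,y)=[1-y\sum_j\alpha_jK(x,x'_j)]_+$.

\begin{theorem}[\citealp{bbs}]\label{th:bbs}
Let $K$ be $(\epsilon,\gamma,\tau)$-good at radius $0$, let $\epsilon_1>0$ and let $0<\delta<\gamma\epsilon_1/4$. With probability $1-\delta$ over $d_u=O(\ln(2/\delta)/(\tau\gamma^2\epsilon_1^2))$ landmarks drawn from $P$, some $\alpha$ with $\|\alpha\|_1\le1/\gamma$ has $\E\,\ell(\alpha,x,y)\le\epsilon+\epsilon_1$.
\end{theorem}

One then learns from $d_l$ labeled examples by solving the linear program
\begin{equation}\label{eq:lp}
\min_\alpha\ \hat{\mathcal R}(\alpha)=\frac1{d_l}\sum_{i=1}^{d_l}\ell(\alpha,x_i,y_i)
\qquad\text{s.t. }\|\alpha\|_1\le1/\gamma .
\end{equation}
The analysis of \citet{nicolae} rests on the fact that, for an $l$-Lipschitz $K$, moving $x$ by $r$ changes the loss by at most $lr/\gamma$. Thus a good Lipschitz similarity is robustly good.

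In the other direction, the known general tools average with weights that ignore the function being averaged. Gaussian smoothing \citep{cohen,salman}, recently applied to feature maps by \citet{xia}, loses $\sqrt d$, and polynomial losses in $d$ are unavoidable for such noise \citep{blum,yang}. The perturb-and-smooth learner of \citet{apu} also depends on $d$. Random partitions give constants that grow with the dimension, the doubling constant or the number of points \citep{leenaor,naorren}. The approximate selection theorem of \citet{cellina} gives a qualitative statement with no uniform constant. Finally, \citet{mhs} showed that the robust losses of a VC class can have unbounded VC dimension. Theorem~\ref{th:vc} shows that passing to a Lipschitz class cannot in general restore bounded complexity.

Our proof borrows the duality between Lipschitz maps and reversible Markov chains from the extension theorem of \citet{ball}, the use of martingales and Ces\`aro averages from \citet{mn}, and sequential symmetrization from \citet{rst}. The new ingredients are a weighted gradient estimate in terms of online complexity, and a multiscale correction that keeps all of the noise inside the ball.

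\section{Lipschitz and Consistency Guarantees}

We first define the object to be built and the two quantities that govern it.

\begin{definition}[Smoothing]
$\Kt$ is a $\rho$-smoothing of $K$ if every row $\Kt(x,\cdot)$ lies in the convex hull of $\{K(z,\cdot):z\in B(x,\rho)\}$, closed under pointwise convergence.
\end{definition}

For finite $\X$, this means that $\Kt(x,u)=\E_{z\sim\mu_x}K(z,u)$, where $\mu_x$ is a distribution on $B(x,\rho)$ that does not depend on $u$.

\begin{definition}[Markov type, \citealp{ball}]
$M_2$ is the least constant such that $\E\|X_t-X_0\|^2\le M_2^2\,t\,\E\|X_1-X_0\|^2$ for all $t$ and every stationary reversible Markov chain on a finite subset of the normed space.
\end{definition}

It is known that $M_2=1$ for $\ell_2$ \citep{ball} and that $M_2\le4\sqrt{p-1}$ for $\ell_p$ with $2<p<\infty$ \citep{npss}. Comparing $\ell_p^d$ with $\ell_2^d$ or with $\ell_{\log_2d}^d$ then gives, for $d\ge4$,
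\begin{equation}\label{eq:mpd}
M_2(\ell_p^d)\le8\,m_{p,d},\qquad
m_{p,d}=\begin{cases}d^{1/p-1/2}&\text{if }1\le p\le2,\\ \sqrt{\min(p,\log_2d)}&\text{if }2<p\le\infty.\end{cases}
\end{equation}

\begin{definition}[Online complexity, after \citealp{rst}]
Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Then
\[
\Rs(K)=\sup_{t\ge1}\ \sup_{u_1,\dots,u_t}\ \frac1{\sqrt t}\,\E\sup_{z\in\X}\Big|\sum_{s=1}^t\xi_sK(z,u_s)\Big|,
\]
where each landmark $u_s$ may depend on $\xi_1,\dots,\xi_{s-1}$.
\end{definition}

Taking $t=1$ shows that $|K|\le\Rs(K)$. We can now state our main result. It assumes no continuity of $K$.

\begin{theorem}\label{th:main}
For every $\rho>0$, every similarity function $K$ with $\Rs(K)<\infty$ has a $\rho$-smoothing that is $l$-Lipschitz with
\[
l=C\,\frac{M_2\,\Rs(K)}{\rho}.
\]
\end{theorem}

The proof uses one lemma. Let $\X$ and $\U$ be finite and write $\Rs=\Rs(K)$, which we may assume positive. Let $(X_s)$ be a stationary chain on a finite set $V$ with transition matrix $Q$, and let $A_t=\frac1t\sum_{j=0}^{t-1}Q^j$. We say that $f:V\to\mathbb R^{\U}$ has \emph{weight} $\eta\in[0,1]$ if each $f(v)$ is a nonnegative combination of rows of $K$ whose coefficients have a sum $W(v)\le1$, and $\E\,W(X_0)\le\eta$. By stationarity, $Qf$ then has weight $\eta$ too.

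\begin{lemma}\label{lem}
If $f$ has weight $\eta$, then $\E\|A_tf(X_1)-A_tf(X_0)\|_\infty\le40\,\Rs\,\eta^{3/4}/\sqrt t$.
\end{lemma}

\begin{proof}
We generate the chain as follows. At step $s\le t$, draw two independent successors of $X_{s-1}$. Let $u_s$ be a landmark at which their images under $Q^{t-s}f$ differ most, and name them $Y_s^{+}$ and $Y_s^{-}$ so that $Y_s^+$ has the larger value at $u_s$. Draw a fresh sign $\xi_s$ and set $X_s=Y_s^{\xi_s}$. Since $X_s$ is a uniform choice between the two successors, the chain has the right law. Put $S=\max_z|\sum_{s\le t}\xi_sK(z,u_s)|$. Then
\begin{align}
\sum_{j=0}^{t-1}\E\|Q^jf(X_1)-Q^{j+1}f(X_0)\|_\infty
&\le\sum_{s=1}^t\E\|Q^{t-s}f(Y_s^+)-Q^{t-s}f(Y_s^-)\|_\infty\label{eq:a}\\
&=2\,\E\sum_{s=1}^t\xi_s\,f(X_t)(u_s)\label{eq:b}\\
&\le2\,\E[W(X_t)\,S].\label{eq:c}
\end{align}
Inequality~\eqref{eq:a} follows from stationarity and Jensen's inequality, with $j=t-s$. Equality~\eqref{eq:b} holds because the expectation of $f(X_t)$ given the first $s$ steps is $Q^{t-s}f(Y_s^{\xi_s})$. Inequality~\eqref{eq:c} uses the definition of $W$.

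We next bound the tail of $S$. Realize the successors with independent uniform variables, and condition on these and on $X_0$. Each $u_s$ is then a function of $\xi_1,\dots,\xi_{s-1}$. The supremum norms of the partial sums of $\xi_sK(\cdot,u_s)$ form a submartingale with mean at most $\Rs\sqrt t$. By Doob's inequality, it reaches $2\Rs\sqrt t$ with probability at most $1/2$, and it overshoots this level by at most $\Rs$. Restarting the sum each time the level is reached gives $\Pr(S>3k\Rs\sqrt t)\le2^{-k}$ for all integers $k\ge0$. Hence
\[
\E[W(X_t)S]\le3\Rs\sqrt t\sum_{k\ge0}\min(\eta,2^{-k})
\le3\Rs\sqrt t\,\eta^{3/4}\sum_{k\ge0}2^{-k/4}\le19\,\Rs\sqrt t\,\eta^{3/4}.
\]
Finally,
\[
A_tf(X_1)-A_tf(X_0)=\frac1t\sum_{j=0}^{t-1}\big(Q^jf(X_1)-Q^{j+1}f(X_0)\big)+\frac{Q^tf(X_0)-f(X_0)}t,
\]
and the last term has expected norm at most $2\Rs\eta/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
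\emph{Reduction to short steps.} The $\rho$-smoothings form a compact set in the product topology, and each Lipschitz constraint is closed. It is therefore enough to satisfy finitely many constraints, and we may assume that $\X$ and $\U$ are finite.

Fix $h>0$ smaller than $\rho/(4M_2)$ and than every nonzero distance in $\X$. Cut each segment $[x,x']$ between points of $\X$ into at most $2\|x-x'\|/h$ pieces of length at most $h$. Let $V\supseteq\X$ be the set of their endpoints. For $v\in V$, let $\phi(v)$ be the row of a point of $\X$ nearest to $v$. Call $\psi:V\to\mathbb R^{\U}$ \emph{admissible} if each $\psi(v)$ is a convex combination of values $\phi(v')$ with $\|v'-v\|\le\rho/2$. The restriction of such a $\psi$ to $\X$ is a $\rho$-smoothing. Summing along segments, it suffices to find an admissible $\psi$ with
\begin{equation}\label{eq:goal}
\|\psi(v)-\psi(v')\|_\infty\le CM_2\Rs\,h/\rho\qquad\text{whenever }\|v-v'\|\le h.
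\end{equation}

\emph{Duality.} The admissible maps form a compact convex set, and the left side of \eqref{eq:goal} is convex in $\psi$. By the minimax theorem, it suffices to achieve \eqref{eq:goal} on average over an arbitrary distribution $w$ of such pairs, with $\psi$ allowed to depend on $w$. We may take $w$ symmetric. Let $\pi$ be its marginal, and set $\psi=\phi$ outside the support of $\pi$. On the support, $Q(v,v')=w(v,v')/\pi(v)$ defines a stationary reversible chain with $(X_0,X_1)\sim w$ and steps of length at most $h$.

\emph{Construction.} Running this chain for about $(\rho/(M_2h))^2$ steps smooths $\phi$ enough, but the walk sometimes leaves the ball. We cancel these moves, smooth the resulting error with a shorter walk, and repeat. Let $n\ge0$ be the integer with $16^n\le\rho/(4M_2h)<16^{n+1}$, and put
\[
t_k=256^{\,n-k},\qquad\rho_k=2^{-k-2}\rho\qquad(0\le k\le n).
\]
Let $D_k^-$ be the matrix that keeps the entries $(v,v')$ of $A_{t_k}$ with $\|v-v'\|>\rho_k$ and is zero elsewhere. Let $D_k^+$ be the diagonal matrix with the same row sums. By Markov's inequality and the definition of $M_2$, the $\pi$-average of these row sums is at most
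\begin{equation}\label{eq:escape}
M_2^2\,t_kh^2/\rho_k^2\le64^{-k}.
\end{equation}
The matrix $A_{t_k}+D_k^+-D_k^-$ is stochastic and moves points by at most $\rho_k$. Define
\[
\phi_0=\phi,\qquad\phi_{k+1}=(A_{t_k}+D_k^+-D_k^-)\phi_k,\qquad\psi=\phi_n .
\]
Since $\sum_k\rho_k\le\rho/2$, the map $\psi$ is admissible.

\emph{Estimate.} The matrices $A_t$ commute and $A_{t_n}$ is the identity, so
\[
\psi=A_{t_0}\cdots A_{t_n}\phi+\sum_{k=0}^{n-1}A_{t_{k+1}}\cdots A_{t_n}\big(D_k^+\phi_k-D_k^-\phi_k\big).
\]
Here $\phi$ has weight $1$, and $D_k^\pm\phi_k$ has weight $64^{-k}$ by \eqref{eq:escape}. The matrices $A_t$ preserve these weights. Applying Lemma~\ref{lem} to the leftmost factor of each product gives
\begin{align*}
\E\|\psi(X_1)-\psi(X_0)\|_\infty
&\le40\,\Rs\Big(16^{-n}+2\sum_{k\ge0}64^{-3k/4}\,16^{k+1-n}\Big)\\
&=40\,\Rs\,16^{-n}\Big(1+32\sum_{k\ge0}2^{-k/2}\Big).
\end{align*}
The series converges and $16^{-n}<64M_2h/\rho$, which proves \eqref{eq:goal} on average over $w$.
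\end{proof}

The same duality applies to every graph metric, such as the Hamming or edit distance. For an integer $\rho$, the map $A_\rho\phi$ never leaves the ball, so Lemma~\ref{lem} directly gives a $\rho$-smoothing with $l=40\,\Rs(K)/\sqrt\rho$.

We now return to learning. The smoothing below depends only on $K$ and $\rho$, so it serves all problems $P$ simultaneously.

\begin{theorem}\label{th:learn}
Let $\Kt$ and $l$ be given by Theorem~\ref{th:main}.
\begin{enumerate}
\item If $K$ is $(\epsilon,\gamma,\tau)$-good at radius $\rho$ for $P$, then $\Kt$ is $(\epsilon,\gamma,\tau)$-good at radius $0$ for $P$, with the same reasonable points.
\item Fix $d_u$ landmarks and use $\Kt$ in Problem~\eqref{eq:lp}. With probability at least $1-\delta$, all feasible $\alpha$ and all $r\ge0$ satisfy
\[
\E\sup_{z\in B(x,r)}\ell(\alpha,z,y)\le\hat{\mathcal R}(\alpha)+\frac{lr}\gamma+\frac2\gamma\sqrt{\frac{2\ln(2d_u)}{d_l}}+\Big(1+\frac1\gamma\Big)\sqrt{\frac{\ln(1/\delta)}{2d_l}} .
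\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tilde g$ be the vote of Definition~\ref{def:good} computed with $\Kt$. By dominated convergence, $\tilde g(x)$ is a limit of convex combinations of values of $g$ on $B(x,\rho)$. Hence $y\tilde g(x)\ge\inf_{z\in B(x,\rho)}yg(z)$, which gives the first claim. In the second, the supremum exceeds $\ell(\alpha,x,y)$ by at most $lr/\gamma$. The other two terms are the standard Rademacher bound for a $1$-Lipschitz loss over an $\ell_1$ ball \citep{bm}.
\end{proof}

By Theorems~\ref{th:bbs} and~\ref{th:learn}, the ordinary linear program, with the ordinary sample sizes, reaches adversarial loss $\epsilon+O(\epsilon_1)$ at radius $\epsilon_1\gamma\rho/(CM_2\Rs(K))$. The margin at a test point certifies its robustness. We now bound $\Rs(K)$ in three cases.

\begin{example}[Kernels and feature maps]
If $K(x,u)=\langle\phi(x),\phi'(u)\rangle$, with $\phi$ and $\phi'$ in the unit ball of a Hilbert space, then $\Rs(K)\le1$.
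\end{example}

Indeed, $\E\|\sum_s\xi_s\phi'(u_s)\|^2\le t$. This covers the Gaussian similarity of \citet{nicolae} for every bandwidth and every positive semidefinite Mahalanobis matrix. Letting $\U$ be the whole unit ball, we obtain for any $\phi$ a map $\psi$ with
\begin{equation}\label{eq:hilbert}
\psi(x)\in\overline{\mathrm{conv}}\,\phi(B(x,\rho)),\qquad\|\psi(x)-\psi(x')\|\le CM_2\,\|x-x'\|/\rho .
\end{equation}
Every linear classifier that has a given margin on $\phi(B(x,\rho))$ has it at $\psi(x)$.

\begin{example}[Arbitrary bounded similarities]
If $|\U|=N$, then $\Rs(K)\le\sqrt N$. For $\U=\X$, every $K$ has a $\rho$-smoothing, depending only on the marginal of $P$, under which all votes $g$ with $\Pr(R)\ge\tau$ are $CM_2/(\rho\sqrt\tau)$-Lipschitz.
\end{example}

The first claim holds because rows have Euclidean norm at most $\sqrt N$. For the second, apply \eqref{eq:hilbert} to $\phi(x)=K(x,\cdot)\in L_2(P)$. Each such vote is a linear functional of norm at most $1/\sqrt\tau$.

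\begin{example}[Binary similarities and hypothesis classes]\label{ex:bin}
If $K$ is binary and its rows form a class of Littlestone dimension $L\ge1$, then $\Rs(K)\le C\sqrt L$ \citep{alon}.
\end{example}

For instance, let $\X$ be finite, let $\U$ be a class of $\pm1$ classifiers and let $K(x,u)=u(x)$. Replace each example $(x,y)$ by $(z,y)$ with $z\sim\mu_x$. A classifier with adversarial error $\epsilon$ at radius $\rho$ has error at most $\epsilon$ on these data. Conversely, if $u$ has error $\epsilon'$ on them, then $y\Kt(x,u)>1/2$ except with probability $4\epsilon'$. The sign of $\Kt(\cdot,u)$ therefore has adversarial error at most $4\epsilon'$ at radius $1/(2l)$. One fixed data augmentation thus makes every proper learner for the class robust, with no dependence on the Euclidean dimension.

For feature maps on Euclidean inputs, there is also an explicit construction if the noise is only required to be short in mean square. It is a proximal formula in the spirit of \citet{ll}.

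\begin{proposition}\label{prop}
Let $\X\subset\ell_2$ be finite, let $\|\phi\|\le1$ and let $\sigma>0$. Let $\mu_x$ minimize
\[
J_x(\mu)=\sigma^2\|\E_\mu\phi(z)\|^2+\|\E_\mu z-x\|^2+\E_\mu\|z-x\|^2
\]
over distributions on $\X$. Then $\E_{\mu_x}\|z-x\|^2\le\sigma^2$, and $\psi(x)=\E_{\mu_x}\phi(z)$ is $1/\sigma$-Lipschitz.
\end{proposition}

\begin{proof}
The point mass at $x$ has $J_x\le\sigma^2$, which gives the first claim. For the second, let $b=\E_{\mu_x}z-\E_{\mu_{x'}}z$. Then
\begin{align}
2\sigma^2\|\psi(x)-\psi(x')\|^2+2\|b\|^2
&\le J_x(\mu_{x'})-J_x(\mu_x)+J_{x'}(\mu_x)-J_{x'}(\mu_{x'})\label{eq:d}\\
&=4\langle b,x-x'\rangle\le2\|b\|^2+2\|x-x'\|^2.\nonumber
\end{align}
Inequality~\eqref{eq:d} comes from expanding each convex quadratic at its minimizer, where the linear term is nonnegative.
\end{proof}

A Frank--Wolfe step for $J_x$ minimizes a linear function of $\phi(z)$ plus a squared distance, which is a penalized adversarial attack on a linear classifier.

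\section{Optimality of the Guarantees}

We first show that, in view of \eqref{eq:mpd}, Theorem~\ref{th:main} is tight in every $\ell_p^d$.

\begin{theorem}
For all $1\le p\le\infty$ and $d\ge4$, there are a nonzero similarity $K$ on a finite subset of $\ell_p^d$ and a radius $\rho$ such that every $\rho$-smoothing of $K$ has Lipschitz constant at least $m_{p,d}\,\Rs(K)/(12\rho)$.
\end{theorem}

\begin{proof}
The instances are the points $a\in\{-1,1\}^m$, and $K(a,j)=a_j$ for $j\le m$, so that $\Rs(K)\le\sqrt m$. For $p\le2$, take $m=d$ and $\rho=2(m/4)^{1/p}$. For $p>2$, take $m=\lfloor\min(p,\log_2d)\rfloor$ and $\rho=m/2$, and place $a$ at $(\langle a,s\rangle)_{s\in\{-1,1\}^m}$. This linear map multiplies $\ell_1$ distances by a factor between $1$ and $2$.

In both cases $\rho\ge m_{p,d}\sqrt m/3$, neighbors in the cube are at distance at most $4$, and points of $B(a,\rho)$ differ from $a$ in at most $m/4$ coordinates. Every smoothing therefore has $\sum_ja_j\Kt(a,j)\ge m/2$. If $a^j$ denotes $a$ with coordinate $j$ flipped, then for uniform $a$ and $j$,
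\[
\E\,a_j\big(\Kt(a,j)-\Kt(a^j,j)\big)=2\,\E\,a_j\Kt(a,j)\ge1 .
\]
The Lipschitz constant is thus at least $1/4$.
\end{proof}

One might hope to avoid the factor $\Rs(K)$ by giving up averaging. Call $\Kt$ a \emph{$\rho$-substitute} for $K$ if $\Kt(x,u)=K(x,u)$ whenever $K(\cdot,u)$ is constant on $B(x,\rho)$. Smoothings are substitutes, and by convexity they never increase the worst-case Rademacher complexity of the columns. So the constant $C\Rs(K)/\rho$ is available in $\ell_2$ at no statistical cost. The next theorem shows that a constant factor below it, the cost can be unbounded.

\begin{theorem}\label{th:vc}
For all integers $L,D\ge1$, there are a similarity $K$ with values in $\{0,1\}$ on a finite subset of $\ell_2$ and a radius $\rho$ such that:
\begin{enumerate}
\item $\Rs(K)\le C\sqrt L$, and the columns of $K$ have VC dimension at most $13$;
\item the columns of every $\sqrt L/(2\rho)$-Lipschitz $\rho$-substitute for $K$ have fat-shattering dimension at least $D$ at scale $1/8$.
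\end{enumerate}
\end{theorem}

The geometry comes from the homology covers of \citet{ags}. That large girth obstructs local averaging is an idea of \citet{willett}.

\begin{proof}
\emph{Construction.} Let $G$ be a finite $\Delta$-regular graph of girth greater than $4L+4$ \citep{es}, with $\Delta$ large in terms of $D$. The landmarks are the directed edges of $G$. An instance is a triple $(F,v,a)$, where $F$ is a set of undirected edges, $v$ is a vertex and $a$ assigns a bit to every undirected edge. We set $K((F,v,a),e)=1$ if some non-backtracking walk in $G$ of length at most $L+1$ starts at $v$ and ends with the step $e$, and we set it to $0$ otherwise.

A \emph{move} takes $v$ across an edge of $F$ and flips the bit of that edge. If $(F,v,a)$ and $(F,v',a')$ are connected by moves, then $a\oplus a'$ is a subset of $F$. Its vertices of odd degree are $v$ and $v'$ if these differ, and there are none otherwise. Hence $a$ determines the instance within its connected component. Let $\rho=\sqrt L$, and place the instances of the $i$th component at the points $(a,2i\rho)$. A move has length $1$.

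If $(F',v',a')$ is within $\rho$ of $(F,v,a)$, then they are connected and $a\oplus a'$ has at most $L$ edges. By the girth condition, it is a path in $F$ from $v$ to $v'$. It follows that for $e\notin F$, the column of $e$ is constant on the ball around $(F,v,a)$ when $v$ is an endpoint of $e$. Every substitute therefore satisfies
\begin{equation}\label{eq:forced}
\Kt((F,v,a),e)=\begin{cases}1&\text{if $e\notin F$ and $v$ is the tail of }e,\\0&\text{if $e\notin F$ and $v$ is the head of }e.\end{cases}
\end{equation}

\emph{Online complexity.} We learn the row of an unknown vertex $v$ with $O(L)$ mistakes. Predict $0$ until the first mistake, which reveals a vertex $c$ at distance $m\le L$ from $v$. Suppose first that $m$ is known. Predict $1$ on $e$ exactly when a non-backtracking walk of length at most $L+1-m$ from $c$ ends with $e$. The ball of radius $2L+1$ around $c$ is a tree, and the prediction is right outside it. Inside it, the prediction is right unless the paths from $c$ to $v$ and from $c$ through $e$ share their first edge. After a mistake, we move $c$ along that edge and decrease $m$, so there are at most $L$ further mistakes. Weighted majority \citep{lw} over the $L+1$ values of $m$ makes $O(L)$ mistakes. The rows thus have Littlestone dimension $O(L)$, and Similarity function~\ref{ex:bin} gives $\Rs(K)\le C\sqrt L$.

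\emph{VC dimension.} A shattered set corresponds to a set $S$ of vertices in a ball of radius $L$. Every landmark that is nonzero on $S$ lies in the concentric ball of radius $2L+1$, which is a tree. On $S$, its column is the intersection of a ball with one side of an edge. In a tree, the nonempty trace of a ball on $S$ is also the trace of the smallest ball containing its two farthest points, so there are at most $|S|^2$ such traces. Sides of edges have at most $4|S|$ traces. Hence $2^{|S|}-1\le4|S|^3$, and $|S|\le13$.

\emph{Shattering.} Let $\Kt$ be a substitute with Lipschitz constant $\sqrt L/(2\rho)=1/2$. Say that an instance at the tail of $e$ \emph{marks} $e$ if $\Kt(\cdot,e)\le3/4$ there, and that an instance at the head marks $e$ if $\Kt(\cdot,e)\ge1/4$ there. Of two instances joined by a move across $e$, at least one marks $e$. Draw $F$ and $a$ uniformly. Since $\Pr(e\in F)=1/2$, the marking probabilities at the two ends of $e$ sum to at least $1/2$. So for some vertex $v$, either its $\Delta$ outgoing edges or its $\Delta$ incoming edges are marked by $(F,v,a)$ with average probability at least $1/4$. We keep only these $\Delta$ landmarks.

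Draw $D$ independent instances $x_i=(F_i,v,a_i)$. For $I\subseteq\{1,\dots,D\}$, let $N_I$ be the set of landmarks marked by all $x_i$ with $i\in I$. By Jensen's inequality, $\E|N_{\{1,\dots,D\}}|\ge4^{-D}\Delta$. So with probability at least $4^{-D}/2$, every $N_I$ has at least $k=4^{-D}\Delta/2$ elements. Now $N_I$ is independent of $(F_j)_{j\notin I}$. The probability that $|N_I|\ge k$ and $N_I\subseteq\bigcup_{j\notin I}F_j$ is therefore at most $(1-2^{-D})^k$.

For large $\Delta$, we have $2^D(1-2^{-D})^k<4^{-D}/2$. There is then an outcome in which every $N_I$ contains a landmark $e_I$ outside all $F_j$ with $j\notin I$. In the outgoing case, $\Kt(x_i,e_I)\le3/4$ for $i\in I$, while $\Kt(x_j,e_I)=1$ for $j\notin I$ by \eqref{eq:forced}. The incoming case is symmetric. Thus $x_1,\dots,x_D$ are shattered at scale $1/8$.
\end{proof}

Rescale these examples to $\rho=1$, place them far apart in $\ell_2$ and set $K=0$ between different examples. The result is a single class of VC dimension at most $13$ all of whose Lipschitz substitutes have infinite fat-shattering dimension.

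\section{Conclusion}

In this paper, we proved a converse to the Lipschitz analysis of $(\epsilon,\gamma,\tau)$-good similarity functions. A robustly good similarity can be made Lipschitz with no loss of goodness, at a price set by the Markov type of the norm and by its own online complexity. Learnability in the batch sense is not enough.

Two questions remain. First, Theorem~\ref{th:main} is an existence result with a large constant. Its weights solve a linear program whose size grows with $|\X|$, and we have a pointwise formula only in the setting of Proposition~\ref{prop}. Such a formula for $\ell_\infty$ would be of interest. Second, the bound is optimal in the worst case but not for each similarity. If the rows take values in $\{0,1\}$ and are totally ordered, averaging the largest row of $B(x,r)$ over $r\in[0,\rho]$ gives $l=1/\rho$, however large $\Rs(K)$ is. We do not know an exact criterion for an individual similarity.

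\end{document}
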